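\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Var}{Var}

\title{A short proof that singular kernel interpolation is rate optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Belkin, Rakhlin and Tsybakov that the interpolating Nadaraya--Watson estimator attains the minimax rate for H\"older smoothness $\beta\in(0,2]$. The only probabilistic tools are Jensen's inequality and the formula for the variance of a sample mean.
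\end{abstract}

\section{Introduction}

In this note, we simplify the proof of a result of \citet{BRT}: an estimator can pass through every noisy observation and still converge at the optimal nonparametric rate.

The data are $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\R^d\times\R$, and the target is $f(x)=\E[Y|X=x]$. The estimator $f_n(x)$ of \citet{Nadaraya} and \citet{Watson} averages the $Y_i$ with weights proportional to $K((x-X_i)/h)$. For the kernel
\begin{equation}\label{eq:kernel}
K(u)=\norm{u}^{-a}\,\mathbf I\{\norm{u}\le1\},\qquad 0<a<d/2,
\end{equation}
where $\norm{\cdot}$ is the Euclidean norm, the pole at the origin forces $f_n(X_i)=Y_i$. The result in question says that the mean squared error is nevertheless of the minimax order $n^{-2\beta/(2\beta+d)}$ when $f$ is $\beta$-H\"older and $\beta\in(0,2]$.

The work in the original proof comes from the random denominator of $f_n$, which may be small and which makes the summands dependent. We avoid dividing by it. Rescale the kernel weights at $x_0$ to i.i.d.\ variables $w_i$ with mean one, and call their average $\bar w$. The error $\Delta=f_n(x_0)-f(x_0)$ then satisfies
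\begin{equation}\label{eq:idea}
\Delta=\frac1n\sum_{i=1}^n w_i\,(Y_i-f(x_0))+(1-\bar w)\,\Delta .
\end{equation}
The first term is an i.i.d.\ average. In the second, the factor $1-\bar w$ already has the size we are aiming for, so it suffices to bound the second moment of $\Delta$, given the design, by a constant. Jensen's inequality does this.

\paragraph{Prior work}
\citet{BRT} set aside the event that the kernel window is empty, split the variance according to the number of points in the window, and apply Bernstein's inequality. For $\beta>1$ they expand the squared bias into a double sum of dependent ratios and estimate three double integrals for each off-diagonal term. None of these steps is needed below. We keep their bounds on the moments of the kernel and the classical cancellation of the linear Taylor term by symmetry, which now takes place in a single deterministic integral. \citet{CST} reach all $\beta>0$ with a different estimator, a truncated local polynomial. Their analysis uses eigenvalue bounds for a random design matrix and $2+\delta$ moments of the noise.

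Identities such as \eqref{eq:idea} are standard for ratio estimators. They appear in particle filtering \citep{CD}, and \citet{DL} apply moment bounds for ratios to the Nadaraya--Watson estimator. The closest precedent is Theorem~2.1 of \citet{APSS} on self-normalized importance sampling with bounded integrands, and our Lemma~\ref{lem:variance} is an adaptation of it. The versions for unbounded integrands in \citet[Theorem~2.3]{APSS} and \citet[Theorem~2.2]{DJKW} require more than two moments, which the noise here need not have. Our observation is that, since the weights depend on the design alone, a conditional second moment can take the place of boundedness. The proof uses none of the results just cited.

\section{Main Results}

We first recall the setting of \citet{BRT}.

\begin{definition}\label{def:holder}
Let $L>0$. For $\beta\in(0,1]$, a function $f:\R^d\to\R$ belongs to $\Sigma(\beta,L)$ if $|f(x)-f(y)|\le L\norm{x-y}^\beta$ for all $x,y$. For $\beta\in(1,2]$, it belongs to $\Sigma(\beta,L)$ if it is continuously differentiable and $|f(x)-f(y)-\inner{\nabla f(y),x-y}|\le L\norm{x-y}^\beta$ for all $x,y$.
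\end{definition}

Fix a point $x_0$ in the support of the law $P_X$ of $X$, and consider the following conditions.
\begin{itemize}
\item[(A1)] The noise $\xi=Y-f(X)$ satisfies $\E[\xi^2|X=x]\le\sigma_\xi^2<\infty$ for all $x$.
\item[(A2)] $X$ has a density $p$, and $0<p_{\min}\le p\le p_{\max}$ on the support.
\item[(A3)] There is $c_0>0$ such that $P(\norm{X-x_0}\le r)\ge c_0r^d$ for all $r\in(0,1]$.
\end{itemize}
\citet{BRT} list only (A1) and (A2), but they use (A3), for instance in the proof of their Lemma~1. It follows from (A2) at every interior point of the support. If the support is convex, it holds at all its points with a common $c_0$, as one sees by shrinking the support towards $x_0$. It can fail at a cusp. Stating it loses nothing: we check in Section~\ref{sec:discussion} that Theorem~\ref{thm:1} is false at every point where (A3) fails.

The estimator is defined by $f_n(X_i)=Y_i$ and, at all other points,
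\begin{equation}\label{eq:NW}
f_n(x)=\frac{\sum_{i=1}^nY_i\,K\big(\frac{x-X_i}{h}\big)}{\sum_{i=1}^nK\big(\frac{x-X_i}{h}\big)},
\end{equation}
with $0/0=0$. Throughout, $K$ is the kernel \eqref{eq:kernel} with any $a\in(0,d/2)$, and $h=n^{-1/(2\beta+d)}$.

\begin{theorem}\label{thm:1}
Let $\beta\in(0,1]$ and $f\in\Sigma(\beta,L_f)$. Under (A1)--(A3), there is a constant $C$ such that, for all $n\ge1$,
\begin{equation}\label{eq:rate}
\E\big[(f_n(x_0)-f(x_0))^2\big]\le Cn^{-\frac{2\beta}{2\beta+d}}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:2}
Let $\beta\in(1,2]$ and $f\in\Sigma(\beta,L_f)$. Suppose that (A1) and (A2) hold and that, for some $L_p>0$,
\begin{equation}\label{eq:p}
|p(x)-p(x_0)|\le L_p\norm{x-x_0}^{\beta-1}\qquad\text{for all }x\in\R^d.
\end{equation}
Then there is a constant $C$ such that \eqref{eq:rate} holds for all $n\ge1$.
\end{theorem}

Condition \eqref{eq:p} is the original hypothesis $p\in\Sigma(\beta-1,L_p)$, required only at the point $x_0$. It gives $p\ge p_{\min}/2$ on a ball around $x_0$, so it implies (A3) with $c_0$ depending only on $p_{\min},L_p,\beta,d$.

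Both theorems have an integrated form. If their hypotheses hold at all points of a Borel set $D$ with the same $c_0$, respectively the same $L_p$, then
\begin{equation}\label{eq:integrated}
\E\int_D(f_n-f)^2\,dP_X\le Cn^{-\frac{2\beta}{2\beta+d}}.
\end{equation}
When $D$ is the whole support, this is the $L_2(P_X)$ bound of \citet{BRT}. The effect of the boundary for $\beta>1$ is described in Section~\ref{sec:discussion}.

\section{Proofs}

We prove the two theorems together; (A3) holds in both. Translate so that $x_0=0$. Almost surely no $X_i$ equals $0$, so $f_n(0)$ is given by \eqref{eq:NW}. Put $v=0$ if $\beta\le1$ and $v=\nabla f(0)$ if $\beta>1$. In either case,
\begin{equation}\label{eq:taylor}
|f(x)-f(0)-\inner{v,x}|\le L_f\norm{x}^\beta .
\end{equation}
The integrals $\kappa_1=\int K$ and $\kappa_2=\int K^2$ are finite because $2a<d$. Let $\mu=\E K(X/h)$ and $w_i=K(X_i/h)/\mu$. Since $K\ge1$ on the unit ball and $h\le1$, (A3) and (A2) give
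\begin{equation}\label{eq:moments}
\mu\ge c_0h^d,\qquad \E w_1=1,\qquad \E w_1^2\le\frac{p_{\max}\kappa_2h^d}{\mu^2}\le\frac{p_{\max}\kappa_2}{c_0^2h^d}.
\end{equation}
Set
\[
\Delta=f_n(0)-f(0),\qquad Z_i=Y_i-f(0),\qquad b=\E[w_1Z_1].
\]
The deterministic number $b$ plays the role of the bias, and $\E(\Delta-b)^2$ that of the variance.

\subsection{Bounding the Variance}

\begin{lemma}\label{lem:variance}
Let $M^2=f(0)^2+\sigma_\xi^2+(\norm{v}+L_f)^2$. Under (A1)--(A3),
\[
\E(\Delta-b)^2\le\frac{4M^2\,\E w_1^2}{n}.
\]
\end{lemma}

\begin{proof}
Write $\E_Y$ for expectation given $X_1,\dots,X_n$. If $w_i>0$, then $\norm{X_i}\le1$, so by (A1) and \eqref{eq:taylor},
\[
\E_YZ_i^2\le\sigma_\xi^2+(f(X_i)-f(0))^2\le M^2 .
\]
If all the weights vanish, then $\Delta=-f(0)$. Otherwise $\Delta=\sum_iw_iZ_i/\sum_iw_i$, and Jensen's inequality gives $\Delta^2\le\sum_iw_iZ_i^2/\sum_iw_i$. The weights are functions of the design, so in both cases $\E_Y\Delta^2\le M^2$.

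In both cases we also have $\bar w\Delta=\frac1n\sum_iw_iZ_i$, where $\bar w=\frac1n\sum_iw_i$. Equivalently,
\[
\Delta-b=\frac1n\sum_{i=1}^n(w_iZ_i-b)+(1-\bar w)\Delta .
\]
The $w_iZ_i$ are i.i.d.\ with mean $b$, and the $w_i$ are i.i.d.\ with mean $1$. Hence
\begin{align*}
\E(\Delta-b)^2&\le\frac2n\Var(w_1Z_1)+2\,\E\big[(1-\bar w)^2\,\E_Y\Delta^2\big]\\
&\le\frac2n\,\E\big[w_1^2\,\E_YZ_1^2\big]+\frac{2M^2}{n}\Var(w_1)\le\frac{4M^2\,\E w_1^2}{n}.\qedhere
\end{align*}
\end{proof}

\subsection{Bounding the Bias}

\begin{lemma}\label{lem:bias}
We have $|b|\le Bh^\beta$, with $B=L_f$ in the setting of Theorem~\ref{thm:1} and $B=L_f+\norm{v}L_p\kappa_1/c_0$ in that of Theorem~\ref{thm:2}.
\end{lemma}

\begin{proof}
Conditioning on $X_1$ gives $b=\E[w_1(f(X_1)-f(0))]$. The weight $w_1$ is nonnegative, has mean one, and vanishes for $\norm{X_1}>h$. So \eqref{eq:taylor} yields
\[
|b|\le L_fh^\beta+\big|\E[w_1\inner{v,X_1}]\big| .
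\]
For $\beta\le1$ the last term is zero. For $\beta>1$, the odd function $K(x/h)\inner{v,x}$ has integral zero, so by \eqref{eq:p} and \eqref{eq:moments},
\[
\big|\E[w_1\inner{v,X_1}]\big|
=\frac1\mu\left|\int K(x/h)\inner{v,x}\,(p(x)-p(0))\,dx\right|
\le\frac{\kappa_1h^d}{c_0h^d}\,\norm{v}L_ph^\beta.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:1} and~\ref{thm:2}}

Our bandwidth satisfies $1/(nh^d)=h^{2\beta}=n^{-2\beta/(2\beta+d)}$. By the two lemmas and \eqref{eq:moments},
\[
\E\Delta^2\le2b^2+2\,\E(\Delta-b)^2\le\left(2B^2+\frac{8M^2p_{\max}\kappa_2}{c_0^2}\right)n^{-\frac{2\beta}{2\beta+d}},
\]
which proves both theorems.

The set $D$ in \eqref{eq:integrated} is bounded, since at most $1/c_0$ disjoint unit balls can have their centers in it. Thus $f$, and $\nabla f$ if $\beta>1$, are bounded on $D$. The constant above is then uniform over $D$, and integrating gives \eqref{eq:integrated}.\qed

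\section{Discussion}\label{sec:discussion}

The proof applies to any even, nonnegative, square integrable kernel that vanishes outside the unit ball and is bounded away from zero near the origin. Only the constant in the lower bound on $\mu$ changes. This covers the other two kernels mentioned by \citet{BRT}, in which \eqref{eq:kernel} is multiplied by $(1-\norm{u})^2$ or by $\cos^2(\pi\norm{u}/2)$.

The two remarks that follow are not part of the proof. They explain why the conditions on the design are stated as they are.

\paragraph{Condition (A3) is necessary.}
Take any design density, and let $Y=1+\xi$ with $\xi$ a uniform random sign independent of $X$. Let $q(r)=P(\norm{X-x_0}\le r)$, and let $N$ count the $X_i$ within distance $h$ of $x_0$. If $N=0$, then $\Delta^2=1$. Otherwise $\E_Y\Delta^2=\sum_iw_i^2/(\sum_iw_i)^2\ge1/N$. Therefore
\[
\E\Delta^2\ge\E\frac1{1+N}\ge\frac1{1+nq(h)} .
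\]
The right side of \eqref{eq:rate} equals $C/(nh^d)$, so \eqref{eq:rate} forces $q(h)\ge h^d/(2C)$ for all large $n$. This implies (A3), because $q$ is monotone and consecutive bandwidths differ by a factor of at most $2$. The uniform law on $\{(s,t):0\le s\le1,\ 0\le t\le s^2\}$ has $q(r)\le r^3$ at the origin, so (A1) and (A2) alone do not suffice.

\paragraph{The boundary when $\beta>1$.}
Read literally on all of $\R^d$, the original hypothesis $p\in\Sigma(\beta-1,L_p)$ is incompatible with (A2), since a continuous density takes arbitrarily small positive values. Suppose instead that it is imposed only on the support. As $p$ is bounded, \eqref{eq:p} then holds at every interior point after enlarging $L_p$, and Theorem~\ref{thm:2} applies there.

At the boundary the rate can fail. Let $X$ be uniform on $[0,1]$ and $Y=X$. For $h\le1/2$ and $x_0=th$ with $0\le t\le1/2$,
\[
b=h\,\frac{\int_{-t}^1uK(u)\,du}{\int_{-t}^1K(u)\,du}\ge\frac h{\kappa_1}\int_{1/2}^1u\,du=\frac{3h}{8\kappa_1},
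\]
while Lemma~\ref{lem:variance} gives $\E(\Delta-b)^2=O(h^{2\beta})=o(h^2)$ uniformly in $t$. So the risk at $0$ is at least of order $h^2$, and the risk integrated over $[0,1]$ is at least of order $h^3$.

Conversely, for any convex support on which $p$ is $(\beta-1)$-H\"older, the integrated risk is $O(h^{2\beta}+h^3)$. Indeed, Lemma~\ref{lem:variance} holds uniformly, and the proof of Lemma~\ref{lem:bias} applies uniformly to points at distance more than $h$ from the boundary. The remaining points have total mass $O(h)$ and satisfy $|b|\le(L_f+\norm{v})h$. Under this reading, therefore, \eqref{eq:integrated} holds on the whole convex support for $\beta\le3/2$. For $\beta>3/2$ it holds on compact subsets of the interior, but in general not on the whole support.

\end{document}
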